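\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\BB}{\mathcal B}
\newcommand{\fl}{(-\partial_x^2)^s}
\newcommand{\Tm}{T_{\min}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Minimal time for non-negative exterior controls]{Sharp dependence on the fractional order of the minimal time for non-negative exterior controls of a 1-D fractional heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimal time $\Tm$ needed to steer the heat equation for $\fl$ on $(-1,1)$, $\frac12<s<1$, to a trajectory by a non-negative control acting in a bounded exterior open set $\OO$. The exterior datum of the trajectory is non-negative, bounded, and bounded away from zero on a fixed interval, uniformly in $s$. The difference $w$ between the initial state and that of the trajectory is fixed. We prove that $\Tm=\frac{2}{\pi(2s-1)}+O(1)$ as $s\downarrow\frac12$, provided that $w$ has no holomorphic extension to the strip $|\Re z|<1$ whose derivative tends to zero along the imaginary axis. The leading term depends neither on $\OO$ nor on the data. If $\OO$ is at a positive distance from $(-1,1)$ and $\int_{-1}^1w\cos(\pi x/2)\,dx>0$, we prove that $\Tm=\frac4{\pi^2}\log\frac1{1-s}+O(1)$ as $s\uparrow1$. For such $\OO$ we also find all the data for which $\Tm=0$.
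\end{abstract}

\maketitle

\section{Introduction}

This paper is about the time needed to control the system
\begin{equation}\label{main}
\begin{cases}
\partial_tu+\fl u=0&\text{in }(-1,1)\times(0,T),\\
u=g\chi_{\OO\times(0,T)}&\text{in }(\R\setminus(-1,1))\times(0,T),\\
u(\cdot,0)=u_0&\text{in }(-1,1),
\end{cases}
\end{equation}
when the control $g$ must be non-negative. Here $\frac12<s<1$, $\fl$ is the integral fractional Laplacian, and $\OO\subset\R\setminus[-1,1]$ is a nonempty bounded open set. The target is a solution $\widehat u$ of the same system with data $\widehat u_0$ and $\widehat g\ge0$. We write $w:=u_0-\widehat u_0$, and $\Tm$ is the infimum of the times at which some $g\ge0$ achieves $u(\cdot,T)=\widehat u(\cdot,T)$ in $(-1,1)$. Our aim is to find how $\Tm$ depends on $s$.

Without constraints, one-dimensional fractional heat equations are null controllable in every positive time when $s>\frac12$. We refer to \cite{MZ,Miller} for the spectral operator, and to \cite{BH,WZ} for the integral operator with interior and exterior controls. The cost of fast controls for the spectral operator is estimated in \cite{Lissy1,Lissy2}. Negative results for $s\le\frac12$ can be found in \cite{MZ,Koenig}, and the null controllable data of the half-heat equation on the circle are studied by complex analysis in \cite{HK}.

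A sign constraint creates a waiting time. For the classical heat equation this was shown, with lower bounds, in \cite{LTZ,PZ}. The fractional equation with interior controls was treated in \cite{BWZ}; see also the survey \cite{BWZ2}. The work closest to ours is that of Antil, Biccari, Ponce, Warma and Zamorano \cite{ABPWZ}. Their main result, \cite[Theorem 2.3]{ABPWZ}, gives the controllability of \eqref{main} to positive trajectories by non-negative controls in an unspecified large time. They estimate $\Tm$ numerically, and in \cite[Section 6]{ABPWZ} they ask for analytic lower bounds and for the dependence of $\Tm$ on $s$. We know of no earlier answer to either question.

We assume that $0\le\widehat g\le M$ and that $\widehat g\ge\alpha>0$ on a fixed subinterval of $\OO$. Our results are the following.
\begin{itemize}
\item[(i)] Theorem \ref{upper} is a quantitative form of \cite[Theorem 2.3]{ABPWZ}. With $\lambda_1$ the first eigenvalue and $C$ independent of $s$ and of the data,
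\[
\Tm\le\frac2{\pi(2s-1)}+\frac1{\lambda_1}\log^+\frac{\|w\|_{L^2(-1,1)}}{\alpha(1-s)}+C.
\]
\item[(ii)] Theorem \ref{lower} shows that each of the first two terms is sharp, including its coefficient. Up to an additive constant, the first is a lower bound for every $w$ outside an explicit class $\mathcal E$ of holomorphic functions.
\item[(iii)] Suppose that $\OO$ is at a positive distance from $(-1,1)$, and fix $w\notin\mathcal E$ such that $\int_{-1}^1w\cos(\pi x/2)\,dx>0$. Then Theorem \ref{formula} gives
\begin{equation}\label{headline}
\Tm=\frac2{\pi(2s-1)}+\frac4{\pi^2}\log\frac1{1-s}+O(1)\qquad\text{uniformly for }\tfrac12<s<1.
\end{equation}
\item[(iv)] For such $\OO$ and fixed $s$, Theorem \ref{zero} characterizes the data with $\Tm=0$. They include pairs with $u_0\ne\widehat u_0$.
\end{itemize}

The upper bound uses the moment method \cite{FR,Schwartz} after a period of free decay, as in \cite{PZ,BWZ,ABPWZ}. With one scalar control, our estimates would give twice the correct leading term. However, a control on one side of the interval already distinguishes the high even modes from the high odd ones. We exploit this through an inequality for exponentials with values in $\R^2$ (see \cite{AI} for the general theory of vector exponentials).

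For the lower bound we test the equation against adjoint solutions, following the general scheme of \cite{LTZ,PZ}. Our test functions come from solutions on the whole line, estimated by deforming a contour; a related idea appears in \cite{Koenig}. One test function turns the sign constraint into a weighted bound on the state that is uniform in $s$. A second one shows, through Mittag-Leffler's summation method \cite{Hardy}, that fast controllability forces $w\in\mathcal E$.

Section \ref{sec2} contains the notation, the main results and the known facts that we use. Section \ref{sec3} treats the unconstrained problem. The main results are proved in Section \ref{sec4}, and Section \ref{sec5} lists some open questions.

\section{Notation, main results and preliminaries}\label{sec2}

\subsection{Function spaces and the fractional Laplacian}
Data, controls and states are real. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(-1,1)$, whose elements are extended by zero. For an open set $D$, let $\widetilde H_0^s(D)$ be the space of functions in $H^s(\R)$ that vanish outside $D$. The operator $\fl$ has symbol $|\xi|^{2s}$. If $f$ is bounded and $f'$ is Lipschitz, then
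\begin{equation}\label{sing}
\fl f(y)=-C_s\int_0^\infty\frac{f(y+r)+f(y-r)-2f(y)}{r^{1+2s}}\,dr,\qquad C_s=\frac{s4^s\Gamma(s+\frac12)}{\sqrt\pi\,\Gamma(1-s)}.
\end{equation}
For $\frac12\le s<1$ we have $\frac14(1-s)\le C_s\le2(1-s)$. Put
\[
\mathcal F(u,v):=\frac{C_s}2\int_\R\int_\R\frac{(u(x)-u(y))(v(x)-v(y))}{|x-y|^{1+2s}}\,dx\,dy.
\]
Let $A$ be the self-adjoint operator in $L^2(-1,1)$ given by $\mathcal F$ on $\widetilde H_0^s(-1,1)$. Its eigenvalues are $\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $\varphi_n$ and $\varphi_1>0$. For a function or finite measure $\rho$ supported at a positive distance from $[-1,1]$, set
\[
K\rho(y):=\int\frac{d\rho(x)}{|x-y|^{1+2s}},\qquad|y|\le1.
\]
All these objects depend on $s$. As in \cite{ABPWZ}, the controls belong to
\[
\mathcal U_T:=L^\infty(\OO\times(0,T))\cap L^2((0,T);\widetilde H_0^s(\OO)).
\]

\subsection{Main results}
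Fix $0<\alpha\le M$ and a nonempty open interval $\omega$ with $\overline\omega\subset\OO$, all independent of $s$. Throughout, $u_0,\widehat u_0\in L^2(-1,1)$, $w=u_0-\widehat u_0$, and the datum $\widehat g$, which may depend on $s$, satisfies
\begin{equation}\label{H}
\widehat g\in\mathcal U_T\ \text{ for all }T,\qquad0\le\widehat g\le M\ \text{ in }\OO\times(0,\infty),\qquad\widehat g\ge\alpha\ \text{ in }\omega\times(0,\infty).
\end{equation}
We define
\[
\Tm:=\inf\big\{T>0:\ u(\cdot,T)=\widehat u(\cdot,T)\text{ in }(-1,1)\text{ for some }0\le g\in\mathcal U_T\big\}.
\]
A successful control can be continued by $\widehat g$, so the target can be reached at every $T>\Tm$. Some statements also require
\begin{equation}\label{sep}
\overline\OO\cap[-1,1]=\emptyset.
\end{equation}

\begin{theorem}\label{upper}
Assume \eqref{H}. There is $C$, depending only on $\omega$, such that for all $\frac12<s<1$ and all $u_0,\widehat u_0\in L^2(-1,1)$,
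\[
\Tm\le\frac2{\pi(2s-1)}+\frac1{\lambda_1}\log^+\frac{\|w\|}{\alpha(1-s)}+C.
\]
If $u_0\ge0$, the controlled state is non-negative as well.
\end{theorem}

\begin{definition}
A function $w\in L^2(-1,1)$ belongs to $\mathcal E$ if it agrees a.e.\ with a function $f$ that is holomorphic in the strip $\{|\Re z|<1\}$ and satisfies $f'(iy)\to0$ as $y\to\pm\infty$.
\end{definition}

Every function that is not real analytic in $(-1,1)$ lies outside $\mathcal E$. So do the non-constant polynomials and the non-zero multiples of $\cos(\pi x/2)$.

\begin{theorem}\label{lower}
Assume \eqref{H} and let $\frac12<s<1$.
\begin{enumerate}
\item[(a)] Let $\mathcal K$ be a compact subset of $L^2(-1,1)$ disjoint from $\mathcal E$. There is $C$, depending only on $\mathcal K$, $\OO$ and $M$, such that
\[
\Tm\ge\frac2{\pi(2s-1)}-C\qquad\text{whenever }w\in\mathcal K.
\]
\item[(b)] Assume \eqref{sep}. There is $C$, depending only on $\OO$, such that
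\[
\Tm\ge\frac1{\lambda_1}\log\frac{(w,\varphi_1)}{M(1-s)}-C\qquad\text{whenever }(w,\varphi_1)>0.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{formula}
Assume \eqref{H} and let $w$ be independent of $s$.
\begin{enumerate}
\item[(a)] If $w\notin\mathcal E$, then $\Tm=\frac2{\pi(2s-1)}+O(1)$ as $s\downarrow\frac12$.
\item[(b)] If \eqref{sep} holds and $\int_{-1}^1w\cos(\pi x/2)\,dx>0$, then $\Tm=\frac4{\pi^2}\log\frac1{1-s}+O(1)$ as $s\uparrow1$.
\end{enumerate}
Under the hypotheses of both parts, \eqref{headline} holds.
\end{theorem}

\begin{theorem}\label{zero}
Assume \eqref{H} and \eqref{sep}, and fix $\frac12<s<1$. Then $\Tm=0$ if and only if $\widehat u_0-u_0=C_sK\rho$ for a finite non-negative measure $\rho$ on $\overline\OO$.
\end{theorem}

\begin{remark}
Three comments on the relation with \cite{ABPWZ} are needed.
\begin{enumerate}
\item There, $\widehat g\ge\alpha$ is assumed on all of $\OO$. For $s>\frac12$ the elements of $\widetilde H_0^s(\OO)$ are continuous and vanish on $\partial\OO$, so we impose this bound on $\omega$ only.
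\item The strict positivity of $\Tm$ stated in \cite[Theorem 2.5]{ABPWZ} has to exclude the data in Theorem \ref{zero}. For these data $w\in\mathcal E$.
\item We do not use the uniform lower bound in \cite[Lemma 3.5]{ABPWZ} for the nonlocal normal derivatives $\mathcal N_s\varphi_n(x)=-C_s(|x-\cdot|^{-1-2s},\varphi_n)$. In fact, under \eqref{sep}, Lemma \ref{coef} shows that they are $O(1/n)$ on $\OO$.
\end{enumerate}
\end{remark}

\subsection{Well-posedness and spectral estimates}
For $g\in\mathcal U_T$, Lions' theorem gives a unique weak solution of \eqref{main}, with $u-g$ in $L^2((0,T);\widetilde H_0^s(-1,1))$ and in $H^1((0,T);\widetilde H_0^s(-1,1)^\star)$. For $\psi\in C^1([0,T];\widetilde H_0^s(-1,1))$ it satisfies
\begin{equation}\label{weak}
(u(T),\psi(T))-(u_0,\psi(0))=\int_0^T\big[(u,\partial_t\psi)-\mathcal F(u,\psi)\big]\,dt.
\end{equation}
If $g$ is supported at a positive distance from $[-1,1]$, the choice $\psi=e^{\lambda_nt}\varphi_n$ shows that, in $(-1,1)$,
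\begin{equation}\label{duh}
u(T)=e^{-TA}u_0+C_s\int_0^Te^{-(T-t)A}Kg(t)\,dt.
\end{equation}
Testing with $u^-$ and $(u-M)^+$ gives the maximum principle: $u\ge0$ if $u_0,g\ge0$, and $u\le M$ if $u_0,g\le M$.

By \cite{CS},
\begin{equation}\label{CS}
\tfrac12(n\pi/2)^{2s}\le\lambda_n\le(n\pi/2)^{2s};\qquad\text{in particular }\lambda_n\ge n\pi/4.
\end{equation}
The next statement is due to Kwa\'snicki. It collects Theorem 1, Proposition 3, Lemmas 1 and 2, and formulas (8), (9), (11) of \cite{Kw}, in the numbering of the arXiv version. Put
\[
\vartheta:=\frac{(1-s)\pi}4,\qquad\mu_n:=\frac{n\pi}2-\vartheta>1.
\]
Let $q$ be the $C^1$ piecewise quadratic cut-off of \cite{Kw}. It vanishes on $(-\infty,-\frac13]$ and satisfies $q(x)+q(-x)=1$.

\begin{theorem}\label{Kw}
Let $\frac12\le s<1$. The following hold with an absolute constant $C$.
\begin{enumerate}
\item[(a)] The eigenvalues are simple and $|\lambda_n-\mu_n^{2s}|\le C/n$.
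\item[(b)] There is a function $F(r)=\sin(r+\vartheta)-G(r)$ on $(0,\infty)$, with
\[
0\le G(r)\le C(1-s)\min(1,r^{-2}),\qquad\int_0^\infty G=\cos\vartheta-\sqrt s,
\]
such that $\widetilde\varphi_n(x):=q(-x)F(\mu_n(1+x))-(-1)^nq(x)F(\mu_n(1-x))$ lies in the domain of $A$ and
\[
\|A\widetilde\varphi_n-\mu_n^{2s}\widetilde\varphi_n\|\le C(1-s)/n,\qquad\big|\|\widetilde\varphi_n\|-1\big|\le C/n.
\]
\end{enumerate}
\end{theorem}

The sign in $\widetilde\varphi_n$ is the one that makes the two sine terms coincide.

\section{Unconstrained null controllability with $L^\infty$-controls}\label{sec3}

We show that the cost of null controls stays bounded as $s\downarrow\frac12$ if a time $\frac2{\pi(2s-1)}+C$ is allowed. We first compute the Fourier coefficients of a smooth function.

\begin{lemma}\label{coef}
The signs of the $\varphi_n$, $n\ge2$, can be chosen so that, for all $f\in C^2[-1,1]$ and $n\ge1$,
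\[
\Big|\mu_n(f,\varphi_n)-\sqrt s\,\big(f(-1)-(-1)^nf(1)\big)\Big|\le C\,\frac{\log(n+1)}n\,\|f\|_{C^2},
\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $\|f\|_{C^2}=1$. Only large $n$ need to be considered. Put $p(t):=q(1-t)f(t-1)$, extended by zero for $t\ge2$. Two integrations by parts and the bound on $G$ give, respectively,
\begin{align*}
\mu_n\int_0^\infty\sin(\mu_nt+\vartheta)p(t)\,dt&=f(-1)\cos\vartheta+O(1/n),\\
\mu_n\int_0^\infty G(\mu_nt)p(t)\,dt&=f(-1)\int_0^\infty G+O\Big(\int_0^\infty\min(1,r^{-2})\min(1,r/\mu_n)\,dr\Big).
\end{align*}
The other endpoint is treated in the same way. Hence
\begin{equation}\label{quasi}
\mu_n(f,\widetilde\varphi_n)=\sqrt s\,\big(f(-1)-(-1)^nf(1)\big)+O\big(n^{-1}\log(n+1)\big).
\end{equation}

For $m\ne n$ we have $|\mu_m^{2s}-\mu_n^{2s}|\ge\frac\pi2|m-n|$ and $m|m-n|\ge n-1$. By Theorem \ref{Kw}(a), it follows that $|\lambda_m-\mu_n^{2s}|\ge|m-n|$ for all $m\ne n$, once $n$ exceeds an absolute constant. With $r_n:=A\widetilde\varphi_n-\mu_n^{2s}\widetilde\varphi_n$ and $a_n:=(\widetilde\varphi_n,\varphi_n)$,
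\begin{equation}\label{expand}
\widetilde\varphi_n-a_n\varphi_n=\sum_{m\ne n}\frac{(r_n,\varphi_m)}{\lambda_m-\mu_n^{2s}}\,\varphi_m.
\end{equation}
The right side has norm $O(1/n)$, so $a_n=1+O(1/n)$ for a suitable sign of $\varphi_n$. Together with \eqref{quasi}, this gives $|(f,\varphi_m)|\le C/m$ for all $m$. Using this bound in \eqref{expand}, we obtain
\[
|(f,\widetilde\varphi_n)-a_n(f,\varphi_n)|\le\frac Cn\Big(\sum_{m\ne n}\frac1{m^2(m-n)^2}\Big)^{1/2}\le\frac C{n^2}.
\]
The lemma now follows from \eqref{quasi}.
\end{proof}

Let $e_n:=(1,0)$ for odd $n$ and $e_n:=(0,1)$ for even $n$.

\begin{lemma}\label{prof}
There are an even integer $n_0\ge2$, a constant $C$ and $\chi_1,\dots,\chi_J\in C_c^\infty(\omega)$, all depending only on $\omega$, with the following properties. For every $\frac12<s<1$, the map $\BB v:=\big((v,K\chi_j)\big)_{j\le J}$ from $L^2(-1,1)$ to $\R^J$ has norm at most $C$, and:
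\begin{enumerate}
\item[(a)] $\lambda_{n+1}-\lambda_n\ge1$ for $n\ge n_0$, and $\sum_{n>n_0}\lambda_n^{-1}\le\frac2{\pi(2s-1)}+C$;
\item[(b)] some linear map $L:\R^J\to\R^2$ of norm at most $C$ satisfies $|\mu_nL\BB\varphi_n-e_n|\le\frac14$ for all $n>n_0$;
\item[(c)] $\|v\|\le C|\BB v|$ for $v\in\operatorname{span}(\varphi_1,\dots,\varphi_{n_0})$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Step 1.} Theorem \ref{Kw}(a) gives the gap for large $n_0$, and also $\lambda_n^{-1}=\mu_n^{-2s}+O(n^{-3})$. Since $\sum_{n\ge2}\mu_n^{-2s}\le\frac2\pi\int_1^\infty r^{-2s}dr$, we obtain (a).

{\bf Step 2.} Choose non-zero $\chi_1,\chi_2\ge0$ supported in disjoint compact subintervals of $\omega$. The quotient $K\chi_j(1)/K\chi_j(-1)$ is a weighted mean of $|(x+1)/(x-1)|^{1+2s}$ over the support of $\chi_j$, and this function is strictly monotone on $\omega$. Thus the $2\times2$ matrix $(K\chi_j(\pm1))$ is invertible for each $s\in[\frac12,1]$. By continuity, its inverse is bounded on this interval. There are therefore linear combinations $f_1,f_2$ of $K\chi_1,K\chi_2$, with bounded coefficients, such that
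\[
f_1(-1)=f_1(1)=f_2(-1)=-f_2(1)=\frac1{2\sqrt s}.
\]
Their $C^2$ norms are bounded uniformly in $s$. By Lemma \ref{coef}, $\mu_n\big((f_1,\varphi_n),(f_2,\varphi_n)\big)-e_n\to0$ uniformly in $s$. This fixes $n_0$ and proves (b), with a map $L$ that uses only the first two coordinates.

{\bf Step 3.} Extend $\chi_1,\chi_2$ to a sequence in $C_c^\infty(\omega)$ whose span is dense in $L^2(\omega)$. Suppose that (c) fails for every $J$. Then there are orders $s_J$ and functions $v_J$ in the corresponding spans with $\|v_J\|=1$ and $|(v_J,K\chi_j)|\le1/J$ for $j\le J$. Since $\mathcal F(v_J,v_J)\le(n_0\pi/2)^2$, the $v_J$ are bounded in $H^{1/2}(\R)$. Along a subsequence, $s_J\to s\in[\frac12,1]$ and $v_J\to v$ in $L^2(-1,1)$. Then $\|v\|=1$ and
\[
\int_{-1}^1v(y)|x-y|^{-1-2s}\,dy=0\qquad\text{for }x\in\omega.
\]
By analyticity this holds on the component of $\R\setminus[-1,1]$ containing $\omega$. Expanding in powers of $y/x$, we find that all moments of $v$ vanish. Hence $v=0$, a contradiction. Once $J$ is fixed, the bound on $\BB$ is immediate.
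\end{proof}

The next inequality is the main point of this section. For scalar exponentials, the Blaschke product argument gives $2S$ in place of $S$.

\begin{theorem}\label{muntz}
Let $\nu_1\ge1$, $\nu_{m+1}-\nu_m\ge1$ and $S:=\sum_m\nu_m^{-1}<\infty$. Let $b_m\in\R^2$ satisfy $|b_m-e_m|\le\frac14$, and let $\kappa_1,\dots,\kappa_k\in(0,\nu_1-1]$. Then every finite sum
\[
Y(t)=\sum_{j=1}^kd_je^{-\kappa_jt}+\sum_ma_mb_me^{-\nu_mt},\qquad d_j\in\R^2,\quad a_m\in\R,
\]
satisfies $|a_n|\le e^{(S+C)\nu_n}\int_0^\infty|Y|\,dt$ for all $n$, where $C$ depends only on $k$.
\end{theorem}

\begin{proof}
Take an even $N\ge n$ with $a_m=0$ for $m>N$. Put $\Pi(z):=\prod_{m\le N}(z-\nu_m)$ and $\beta_m:=|\Pi'(\nu_m)|^{-1}$. Below, $m$ runs from $1$ to $N$.

{\bf Step 1.} Let $P=(P_1,P_2)$ be a pair of real polynomials of degree at most $N/2-1$. As $P_1^2-P_2^2$ has degree at most $N-2$, the residues of $(P_1^2-P_2^2)/\Pi$ sum to zero. The signs of $\Pi'(\nu_m)$ alternate, and $(-1)^{m+1}(P_1^2-P_2^2)=2(P\cdot e_m)^2-|P|^2$ on $\R$. Therefore
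\[
\sum_m\beta_m|P(\nu_m)|^2=2\sum_m\beta_m(P(\nu_m)\cdot e_m)^2\le4\sum_m\beta_m(P(\nu_m)\cdot b_m)^2+\frac14\sum_m\beta_m|P(\nu_m)|^2,
\]
and so
\begin{equation}\label{poly}
\sum_m\beta_m|P(\nu_m)|^2\le6\sum_m\beta_m(P(\nu_m)\cdot b_m)^2.
\end{equation}
In particular, $P\mapsto(P(\nu_m)\cdot b_m)_m$ is an injective linear map between spaces of dimension $N$. We can thus choose $P$ with $P(\nu_m)\cdot b_m=\delta_{mn}$. Lagrange's formula gives
\[
P_j(z)^2=\Pi(z)\sum_m\frac{P_j(\nu_m)^2}{\Pi'(\nu_m)(z-\nu_m)},\qquad j=1,2.
\]
Since $|iy-\nu_m|\ge1$, we deduce from \eqref{poly} that
\begin{equation}\label{axis}
|P(iy)|^2\le6\beta_n|\Pi(iy)|,\qquad y\in\R.
\end{equation}

{\bf Step 2.} Define
\[
D(z):=\frac1{(1+z)^2}\prod_m(z+\nu_m)^{-1/2}\prod_{j=1}^k\frac{z-\kappa_j}{z+\kappa_j},\qquad H(z):=\frac{D(z)}{D(\nu_n)}P(z).
\]
The function $H$ is holomorphic near $\{\Re z\ge0\}$ and is $O(|z|^{-3})$ at infinity there. It satisfies $H(\kappa_j)=0$ and $H(\nu_m)\cdot b_m=\delta_{mn}$. By \eqref{axis} and $\nu_n-\kappa_j\ge1$,
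\begin{equation}\label{Hbound}
|H(iy)|\le\frac{\sqrt6\,(2\nu_n)^{k+5/2}\,Q^{1/2}}{1+y^2},\qquad Q:=\prod_{m\ne n}\frac{\nu_m+\nu_n}{|\nu_m-\nu_n|}.
\end{equation}
Let $\eta(t):=\frac1{2\pi}\int_\R H(iy)e^{iyt}dy$. Cauchy's formula gives $\int_0^\infty\eta(t)e^{-\nu t}dt=H(\nu)$ for $\nu>0$. Hence $a_n=\int_0^\infty\eta\cdot Y\,dt$. In view of \eqref{Hbound}, it remains to show that $\log Q\le(2S+C)\nu_n$.

{\bf Step 3.} We have $\log\frac{1+x}{1-x}\le2x+x^3$ for $0\le x\le\frac12$. So the indices with $\nu_m\ge2\nu_n$ contribute to $\log Q$ at most
\[
2S\nu_n+\nu_n^3\sum_{j\ge0}(2\nu_n+j)^{-3}\le(2S+C)\nu_n.
\]
For the other indices, $|m-n|\le|\nu_m-\nu_n|<\nu_n$, and the factor in $Q$ is at most $3\nu_n/|m-n|$. They contribute at most $2\int_0^{\nu_n}\log(3\nu_n/x)\,dx\le C\nu_n$.
\end{proof}

\begin{theorem}\label{null}
There is $C_0\ge1$, depending only on $\omega$, such that for each $\frac12<s<1$ there is a time $T_s\le\frac2{\pi(2s-1)}+C_0$ with the following property. Every $z_0\in L^2(-1,1)$ is steered to zero at time $T_s$ by a control $h=\sum_{j\le J}v_j(t)\chi_j(x)\in\mathcal U_{T_s}$ with
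\[
\|h\|_{L^\infty}\le\frac{C_0}{1-s}\,\|z_0\|.
\]
\end{theorem}

\begin{proof}
All constants depend only on $\omega$. Let $\psi_0=\sum c_n\varphi_n$ be a finite sum, and put
\[
\psi(t):=e^{-tA}\psi_0,\qquad I:=\int_0^\infty|\BB\psi(t)|\,dt,\qquad S:=\sum_{n>n_0}\lambda_n^{-1}.
\]
By Lemma \ref{prof}(a),(b), Theorem \ref{muntz} applies to $Y=L\BB\psi$, with $\kappa_j=\lambda_j$ for $j\le n_0$ and $\nu_m=\lambda_{n_0+m}$. It bounds $c_n/\mu_n$ for $n>n_0$. Since $\mu_n\le2\lambda_n$, we get
\[
|c_n|\le e^{(S+C_1)\lambda_n}I,\qquad n>n_0.
\]
Let $t_1:=S+C_1+1$. For $t\ge t_1$, the part of $\psi(t)$ with $n>n_0$ has norm at most $I\sum_ne^{-\lambda_n}\le CI$. Applying Lemma \ref{prof}(c) to the remaining part gives $\|\psi(t)\|\le C|\BB\psi(t)|+CI$. We integrate over $(t_1,t_1+1)$ and use that $\|\psi(t)\|$ decreases, to obtain $\|\psi(t_1+1)\|\le C_2I$.

For $\ell>0$, the bound $\lambda_1\ge\pi/4$ now gives
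\[
\int_{t_1+1+\ell}^\infty|\BB\psi|\,dt\le Ce^{-\pi\ell/4}\|\psi(t_1+1)\|\le CC_2e^{-\pi\ell/4}I.
\]
Fix $\ell$ with $CC_2e^{-\pi\ell/4}\le\frac12$ and set $T_s:=t_1+1+\ell$. This time satisfies the stated bound by Lemma \ref{prof}(a), and
\begin{equation}\label{obs}
\|e^{-T_sA}\psi_0\|\le2C_2\int_0^{T_s}|\BB e^{-tA}\psi_0|\,dt.
\end{equation}

Consequently $\BB e^{-(T_s-\cdot)A}\psi_0\mapsto-C_s^{-1}(z_0,e^{-T_sA}\psi_0)$ is a well-defined functional on a subspace of $L^1((0,T_s);\R^J)$, of norm at most $2C_2\|z_0\|/C_s$. By the Hahn--Banach theorem it is represented by some $v\in L^\infty((0,T_s);\R^J)$ obeying the same bound. By \eqref{duh}, the state reached from $z_0$ with $h=\sum v_j\chi_j$ is orthogonal to every $\psi_0$, and so it vanishes.
\end{proof}

\section{Proofs of the main theorems}\label{sec4}

\begin{proof}[\bf Proof of Theorem \ref{upper}]
The difference $u-\widehat u$ solves \eqref{main} with initial datum $w$ and control $h=g-\widehat g$. Take $h=0$ until
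\[
t_0:=\frac1{\lambda_1}\log^+\frac{C_0\|w\|}{\alpha(1-s)}.
\]
At that time the difference has norm at most $\alpha(1-s)/C_0$. Theorem \ref{null} steers it to zero at time $t_0+T_s$ by a control $h$ supported in $\omega$ with $|h|\le\alpha$. By \eqref{H}, $g=\widehat g+h$ is non-negative and belongs to $\mathcal U_{t_0+T_s}$. Thus $\Tm\le t_0+T_s$, which gives the estimate because $\lambda_1\ge\pi/4$. The last assertion is the maximum principle.
\end{proof}

The proof of Theorem \ref{lower} needs three lemmas. In the first two we assume $\frac12<s\le\frac34$ and write
\[
\varepsilon:=2s-1,\qquad\theta:=\frac\pi{4s}\in\Big[\frac\pi3,\frac\pi2\Big),\qquad\tau:=\tan\theta=\cot\frac{\pi\varepsilon}{2(1+\varepsilon)}.
\]
Then
\begin{equation}\label{tau}
\tau=\frac2{\pi(2s-1)}+O(1),\qquad\varepsilon\tau\le\frac{2(1+\varepsilon)}\pi<1.
\end{equation}
Using principal branches, define
\[
m_1(\xi):=\frac{\xi^{-1/2}}{(1+\xi)^{10}},\qquad m_2(\xi):=\frac{\xi}{\Gamma(11+2\xi/\pi)}\Big(\frac{2\xi}{\pi e}\Big)^{2\xi/\pi},\qquad p_1:=-\frac12,\quad p_2:=1.
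\]
By Stirling's formula,
\begin{equation}\label{mult}
|m_k(\xi)|\le C|\xi|^{p_k}(1+|\xi|)^{-10}\qquad\text{for }|\arg\xi|\le\tfrac{3\pi}4,\quad k=1,2.
\end{equation}
For $x\in\R$ and $\sigma<\tau$ let
\[
\Phi_k(x,\sigma):=\int_0^\infty m_k(\xi)e^{E(\xi)}\,d\xi,\qquad E(\xi):=ix\xi+\tau\xi-(\tau-\sigma)\xi^{2s}.
\]
These functions are smooth, and they and their derivatives are bounded in $x$. Moreover,
\begin{equation}\label{back}
\partial_\sigma\Phi_k=\fl\Phi_k,\qquad\Phi_k(-x,\sigma)=\overline{\Phi_k(x,\sigma)}.
\end{equation}

\begin{lemma}\label{ext}
Let $16\le\sigma<\tau$, $|x|\ge1$, $j+l\le2$ and $l\le1$. Then, with an absolute constant $C$,
\begin{equation}\label{der}
|\partial_x^j\partial_\sigma^l\Phi_k(x,\sigma)|\le C\sigma^{-1-p_k-j-l}.
\end{equation}
Moreover, $\sigma^{3/2}\partial_x\Phi_1(1,\sigma)\to\sqrt\pi/2$ as $\sigma\to\infty$, uniformly over those $s$ for which $\tau>\sigma$.
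\end{lemma}

\begin{proof}
By \eqref{back} we may take $x\ge1$. The derivative in \eqref{der} is the integral of $(i\xi)^j\xi^{2sl}m_ke^E$. For $\xi=re^{i(\theta+\delta)}$ with $0\le\theta+\delta\le\frac{3\pi}4$, the identities $\tau=\tan\theta$ and $2s\theta=\frac\pi2$ give
\begin{equation}\label{ReE}
\Re E=-r(x-1)\sin(\theta+\delta)-\frac{r\sin\delta}{\cos\theta}+(\tau-\sigma)r^{2s}\sin(2s\delta).
\end{equation}
In particular $\Re E\le0$ on the ray $\delta=0$.

If $-\theta\le\delta\le0$, then $\sin(2s|\delta|)\ge\sin|\delta|$. So $\Re E\le0$ on this whole sector for large $r$. By \eqref{mult}, we may move the path of integration to the ray $\arg\xi=\theta$. We then deform it into the union of
\[
\gamma_1=\{re^{3\pi i/4}:0<r\le\sigma\},\qquad\gamma_2=\{\sigma e^{i\beta}:\theta\le\beta\le\tfrac{3\pi}4\},\qquad\gamma_3=\{re^{i\theta}:r\ge\sigma\}.
\]

Now let $\delta\ge0$ and $r\le\sigma$. Then $\sin(2s\delta)\le(1+\varepsilon)\sin\delta$. Since $\varepsilon<1/\sigma$ by \eqref{tau},
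\[
(1+\varepsilon)r^\varepsilon\le(e\sigma)^\varepsilon\le1+2\varepsilon\log(e\sigma).
\]
Using $1/\cos\theta\ge\tau$, $\varepsilon\tau<1$ and $\sigma\ge16$ in \eqref{ReE}, we obtain
\[
\Re E\le-r\big(\sigma-2\log(e\sigma)\big)\sin\delta\le-\tfrac12r\sigma\sin\delta.
\]
On $\gamma_1$ we have $\delta\ge\pi/4$, so $\Re E\le-r\sigma/3$. Also $r^{2s}\le\sigma^{1/\sigma}r\le2r$ there. The contribution of $\gamma_1$ is therefore at most
\[
C\int_0^\infty r^{p_k+j+l}e^{-r\sigma/3}\,dr\le C\sigma^{-1-p_k-j-l}.
\]
On $\gamma_2\cup\gamma_3$ we have $\Re E\le0$, and the integrand is $O(|\xi|^{-13/2})$. These paths contribute $O(\sigma^{-11/2})$. This proves \eqref{der}.

For the limit, take any sequence of pairs $(s,\sigma)$ with $\tau>\sigma\to\infty$. Put $x=1$ and $\xi=\zeta/\sigma$ on $\gamma_1$. For fixed $\zeta$ we have $\xi^\varepsilon-1=O(\varepsilon\log\sigma)$, so
\[
E=\frac{i\zeta}\sigma+\frac{\tau\zeta}\sigma(1-\xi^\varepsilon)+\zeta\xi^\varepsilon\longrightarrow\zeta.
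\]
The bound $\Re E\le-|\zeta|/3$ allows dominated convergence, and
\[
\sigma^{3/2}\partial_x\Phi_1(1,\sigma)\longrightarrow i\int_0^{\infty e^{3\pi i/4}}\zeta^{1/2}e^\zeta\,d\zeta=ie^{3\pi i/2}\Gamma(\tfrac32)=\frac{\sqrt\pi}2.\qedhere
\]
\end{proof}

Let $\widetilde\Phi_k(\cdot,\sigma)$ equal $\Phi_k(\cdot,\sigma)$ for $|x|\ge1$. On $[-1,1]$, let it be the polynomial of degree at most three with the same values and first derivatives as $\Phi_k(\cdot,\sigma)$ at $\pm1$. Set
\[
\Xi_k:=\partial_\sigma\widetilde\Phi_k-\fl\widetilde\Phi_k.
\]

\begin{lemma}\label{kernel}
For $R\ge1$ there are $\sigma_*\ge16$ and $C$, depending only on $R$, such that for $\sigma_*\le\sigma<\tau$ and $|y|\le R$,
\[
\frac{\log\sigma}{C\sigma^{3/2}}\le\Re\Xi_1(y,\sigma)\le\frac{C\log\sigma}{\sigma^{3/2}},\qquad|\widetilde\Phi_1(y,\sigma)|\le C,\qquad|\widetilde\Phi_2(y,\sigma)|+|\Xi_2(y,\sigma)|\le\frac C{\sigma^2}.
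\]
\end{lemma}

\begin{proof}
By \eqref{der}, $\widetilde\Phi_1=O(\sigma^{-1/2})$ on $\R$, while $\widetilde\Phi_2$, $\partial_\sigma\widetilde\Phi_2$ and $\partial_x^2\widetilde\Phi_2$ are $O(\sigma^{-2})$. With \eqref{sing}, this gives the last two estimates.

Let $f:=\Re\widetilde\Phi_1(\cdot,\sigma)$ and $a:=f'(1)$. Lemma \ref{ext} gives $\frac12\le\sigma^{3/2}a\le1$ for large $\sigma$. The function $f$ is even, so it equals $f(1)+\frac a2(x^2-1)$ on $[-1,1]$. By \eqref{der} and Taylor's formula, on all of $\R$,
\[
|f|\le C\sigma^{-1/2},\qquad|f''|+|\partial_\sigma f|\le C\sigma^{-3/2},\qquad f(x)=f(1)+a|x|+O(\sigma^{-3/2}+\sigma^{-5/2}x^2).
\]
Hence, for $|y|\le R$,
\[
f(y+r)+f(y-r)-2f(y)=
\begin{cases}
O(\sigma^{-3/2}r^2),&0<r\le1,\\
2ar+O(\sigma^{-3/2}+\sigma^{-5/2}r^2),&1\le r\le\sigma,\\
O(\sigma^{-1/2}),&r\ge\sigma.
\end{cases}
\]
Inserting this in \eqref{sing}, we find
\[
\Re\Xi_1(y,\sigma)=2aC_s\int_1^\sigma r^{-1-\varepsilon}\,dr+O(\sigma^{-3/2}).
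\]
Since $\sigma^\varepsilon\le2$, the integral lies between $\frac12\log\sigma$ and $\log\sigma$. Also $\frac1{16}\le C_s\le1$. The first estimate follows for $\sigma_*$ large.
\end{proof}

\begin{lemma}\label{ML}
For real $w\in L^2(-1,1)$ define
\[
W(\sigma):=\int_0^\infty\frac{\xi e^{\sigma\xi}}{\Gamma(11+2\xi/\pi)}\int_{-1}^1w(y)e^{iy\xi}\,dy\,d\xi,\qquad\sigma\in\R.
\]
If $W(\sigma)\to0$ as $\sigma\to+\infty$, then $w\in\mathcal E$.
\end{lemma}

\begin{proof}
By dominated convergence, $W$ is continuous and also tends to zero at $-\infty$. So $W$ is bounded, and
\[
V(\zeta):=\frac\pi2\int_\R W(\sigma)\exp\Big(\frac{11\pi}2(\sigma-\zeta)-e^{\pi(\sigma-\zeta)/2}\Big)\,d\sigma
\]
is holomorphic for $|\Im\zeta|<1$, where $\cos(\frac\pi2\Im\zeta)>0$. On the real line $V$ is the convolution of $W$ with an integrable function, so $V(\zeta)\to0$ as $\zeta\to\pm\infty$.

For real $\zeta<0$ we apply Fubini's theorem and substitute $v=e^{\pi(\sigma-\zeta)/2}$. The integral in $v$ cancels the Gamma factor, and
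\[
V(\zeta)=\int_0^\infty\xi e^{\zeta\xi}\int_{-1}^1w(y)e^{iy\xi}\,dy\,d\xi=\int_{-1}^1\frac{w(y)}{(\zeta+iy)^2}\,dy.
\]
Let $\mathcal C(z):=\int_{-1}^1\frac{w(y)}{y-z}\,dy$ for $\Im z<0$. We have shown that $\mathcal C'(z)=-V(-iz)$ on the negative imaginary axis. Therefore $\mathcal C$ extends holomorphically from the lower half of the strip $|\Re z|<1$ to the whole strip, and the extension satisfies $\mathcal C'(iy)\to0$ as $y\to\pm\infty$.

Finally, $-\frac1\pi\Im\mathcal C(x-i\eta)$ is the Poisson integral of $w$, which tends to $w$ in $L^2$ as $\eta\downarrow0$. So $w$ agrees a.e.\ with the holomorphic function $\frac i{2\pi}\big(\mathcal C(z)-\overline{\mathcal C(\bar z)}\big)$, and $w\in\mathcal E$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
(a) Suppose that the assertion is false. Then there is a sequence of orders $s$, data with $w\in\mathcal K$, and controls $g\ge0$ that reach the target at times $T$ with $\frac2{\pi(2s-1)}-T\to\infty$. We omit the index of the sequence. Necessarily $s\to\frac12$, and $\tau-T\to\infty$ by \eqref{tau}. We may assume that $w\to w_*\in\mathcal K$. Fix $R\ge1$ with $\OO\subset(-R,R)$. The constants below do not depend on the index or on $\sigma$.

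{\bf Step 1: an identity.} The function $U:=u-\widehat u$ on $\R\times(0,T)$ is supported in $|y|\le R$. In $(-1,1)$ it equals $w$ at time $0$ and vanishes at time $T$. Let $\sigma_*\le\sigma<\tau-T$, and put
\[
\psi(y,t):=(\Phi_k-\widetilde\Phi_k)(y,\sigma+t).
\]
This function vanishes for $|y|\ge1$ and belongs to $C^1([0,T];H^2(\R))$. By \eqref{back}, $\partial_t\psi-\fl\psi=-\Xi_k(\cdot,\sigma+t)$ on $\R$. We apply \eqref{weak} to its real and imaginary parts and use $\mathcal F(U,\psi)=\int_\R U\fl\psi$. This gives
\begin{equation}\label{id}
\int_{-1}^1w(y)(\Phi_k-\widetilde\Phi_k)(y,\sigma)\,dy=\int_0^T\int_{-R}^RU(y,t)\,\Xi_k(y,\sigma+t)\,dy\,dt.
\end{equation}

{\bf Step 2: the limit of the test functions.} For fixed $\sigma$ we have $(\tau-\sigma)\varepsilon\to2/\pi$. For $\xi>0$,
\[
\tau\xi-(\tau-\sigma)\xi^{2s}=\sigma\xi-(\tau-\sigma)\xi(\xi^\varepsilon-1)\le\sigma\xi-(\tau-\sigma)\varepsilon\,\xi\log\xi.
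\]
By dominated convergence, uniformly in $y$,
\begin{equation}\label{lim}
\Phi_k(y,\sigma)\longrightarrow\int_0^\infty m_k(\xi)\exp\Big(iy\xi+\sigma\xi-\frac2\pi\xi\log\xi\Big)\,d\xi.
\end{equation}
In particular, the left side of \eqref{id} stays bounded when $k=1$ and $\sigma=\sigma_*$.

{\bf Step 3: use of the constraint.} Since $g\ge0$ and $\widehat g\le M$, the maximum principle gives $U(t)\ge e^{-tA}w-M$. Thus $\|U^-(t)\|_{L^1(\R)}\le C$. Take the real part of \eqref{id} with $k=1$ and $\sigma=\sigma_*$, and write $|U|=U+2U^-$. By Step 2 and Lemma \ref{kernel},
\[
\int_0^T\int_{-R}^R|U|\,\Re\Xi_1(y,\sigma_*+t)\,dy\,dt\le C+C\int_0^\infty\frac{\log(\sigma_*+t)}{(\sigma_*+t)^{3/2}}\,dt\le C.
\]
The lower bound for $\Re\Xi_1$ then yields
\begin{equation}\label{apriori}
\int_0^T\frac{\|U(t)\|_{L^1(\R)}}{(\sigma_*+t)^{3/2}}\,dt\le C.
\end{equation}

{\bf Step 4: conclusion.} Fix any $\sigma\ge\sigma_*$. Far enough along the sequence, $\sigma<\tau-T$. We use \eqref{id} with $k=2$, Lemma \ref{kernel}, \eqref{apriori} and $(\sigma+t)^{-2}\le\sigma^{-1/2}(\sigma_*+t)^{-3/2}$ to obtain
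\[
\Big|\int_{-1}^1w(y)\Phi_2(y,\sigma)\,dy\Big|\le C\sigma^{-1/2}.
\]
With $\sigma_0:=\frac2\pi\log\frac{\pi e}2$ we have
\[
m_2(\xi)e^{-\frac2\pi\xi\log\xi}=\frac{\xi e^{-\sigma_0\xi}}{\Gamma(11+2\xi/\pi)}.
\]
So \eqref{lim} gives $|W(\sigma-\sigma_0)|\le C\sigma^{-1/2}$ for all $\sigma\ge\sigma_*$, where $W$ is formed with $w_*$. By Lemma \ref{ML}, $w_*\in\mathcal E$. This contradicts $\mathcal K\cap\mathcal E=\emptyset$.

(b) Under \eqref{sep}, if $g\ge0$ reaches the target at time $T$, then \eqref{duh} gives
\begin{equation}\label{mom}
(w,\varphi_n)+C_s\int_0^Te^{\lambda_nt}\big(K(g-\widehat g)(t),\varphi_n\big)\,dt=0,\qquad n\ge1.
\end{equation}
We have $(Kg,\varphi_1)\ge0$ and $(K\widehat g,\varphi_1)\le CM$, with $C$ depending only on $\OO$. Hence $(w,\varphi_1)\le CM(1-s)e^{\lambda_1T}$. Taking logarithms and using $\lambda_1\ge\pi/4$ proves (b).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{formula}]
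Part (a) follows from Theorem \ref{upper} and Theorem \ref{lower}(a) with $\mathcal K=\{w\}$.

For (b), Theorem \ref{Kw}(b) gives $\widetilde\varphi_1(x)=\cos(\pi x/2)+O(1-s)$. By \eqref{CS}, $\lambda_m-\mu_1^{2s}\ge1$ for $m\ge2$ and $s$ near $1$. Therefore \eqref{expand} holds for $n=1$, and
\[
\|\widetilde\varphi_1-a_1\varphi_1\|=O(1-s),\qquad a_1(\lambda_1-\mu_1^{2s})=(r_1,\varphi_1)=O(1-s).
\]
Both $\varphi_1$ and $\cos(\pi x/2)$ are positive and have norm one. It follows that $a_1\to1$, that $\varphi_1\to\cos(\pi x/2)$ in $L^2(-1,1)$, and that $\lambda_1=\frac{\pi^2}4+O(1-s)$. In particular $(w,\varphi_1)$ has a positive limit. Theorems \ref{upper} and \ref{lower}(b) now give
\[
\Tm=\frac1{\lambda_1}\log\frac1{1-s}+O(1)=\frac4{\pi^2}\log\frac1{1-s}+O(1).
\]
Finally, Theorem \ref{upper} bounds $\Tm$ on compact subintervals of $(\frac12,1)$, so (a) and (b) imply \eqref{headline}.
\end{proof}

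\begin{proof}[\bf Proof of Theorem \ref{zero}]
Suppose that controls $g_j\ge0$ reach the target at times $T_j\to0$. The functions $x\mapsto(|x-\cdot|^{-1-2s},\varphi_n)$ are continuous on $\overline\OO$, and the one with $n=1$ is strictly positive. By \eqref{mom} with $n=1$, the functions $\int_0^{T_j}g_j\,dt$ are bounded in $L^1(\OO)$. A subsequence converges weakly-$\star$ to a measure $\rho\ge0$ on $\overline\OO$. Passing to the limit in \eqref{mom} for each $n$ gives $w+C_sK\rho=0$.

For the converse we use a classical inequality (\cite{Schwartz}; see \cite[Theorem 2.4]{BWZ}). If $(\lambda_n)$ is positive and increasing, has a uniform gap and satisfies $\sum\lambda_n^{-1}<\infty$, then for each $T>0$ all finite sums obey
\[
\sum_n|c_n|e^{-\lambda_nT}\le C(T)\Big\|\sum_nc_ne^{-\lambda_nt}\Big\|_{L^1(0,T)}.
\]
Our eigenvalues satisfy these conditions by Theorem \ref{Kw}(a). We apply the inequality on $(0,T/2)$ to each component of $\BB e^{-tA}\psi_0$. Since $|\BB\varphi_n|\ge c/n$ by Lemma \ref{prof}(b),(c), we obtain \eqref{obs} with any $T>0$ in place of $T_s$, and with a constant depending on $s$ and $T$. As in Theorem \ref{null}, every $z_0$ is then steered to zero in time $T$ by a control supported in $\omega$ and bounded by $C(s,T)\|z_0\|$.

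Now let $w=-C_sK\rho$ and fix $T>0$. Choose $0\le h_j\in C_c^\infty(\OO)$ converging weakly-$\star$ to $\rho$ on $\overline\OO$. By \eqref{sep}, $Kh_j\to K\rho$ in $L^2(-1,1)$. Use the control $g=\widehat g+jh_j$ on $(0,1/j)$. By \eqref{duh},
\[
(u-\widehat u)(1/j)=e^{-A/j}w+jC_s\int_0^{1/j}e^{-tA}Kh_j\,dt\longrightarrow w+C_sK\rho=0.
\]
For large $j$, this remainder is removed in a further time $T$ by a perturbation of $\widehat g$ supported in $\omega$ and bounded by $\alpha$. The resulting control is non-negative, so $\Tm\le T+1/j$. Letting $j\to\infty$ and then $T\to0$ gives $\Tm=0$.
\end{proof}

\section{Concluding remarks}\label{sec5}

The two singular terms in \eqref{headline} have different causes. The first is the leading part of the M\"untz sum $\sum\lambda_n^{-1}$. The second comes from the factor $C_s$, which weakens a distant control as the operator becomes local. The following questions are not settled here.

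\begin{itemize}
\item[1.] \textbf{Data in $\mathcal E$.} For a fixed non-zero $w\in\mathcal E$ we have not determined the growth of $\Tm$ as $s\downarrow\frac12$. The non-zero data in Theorem \ref{zero} vary with $s$, so they do not decide this.
\item[2.] \textbf{Large data near $s=\frac12$.} Theorem \ref{upper} adds the two delays, while Theorem \ref{lower} bounds each one separately. We do not know whether they add when $\|w\|\to\infty$ and $s\downarrow\frac12$ simultaneously.
\item[3.] \textbf{The bounded remainder.} Lemma \ref{prof}(c) and Theorem \ref{lower}(a) use compactness, so their constants are not explicit. Effective constants would allow a comparison with the times computed for $s=0.8$ in \cite{ABPWZ}.
\end{itemize}

\end{document}
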